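# Beyond Dormant Independence: A Bell Theorem for Every Semi-Markovian Diagram Not Equivalent to a DAG

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal diagram entails conditional independencies in each of its interventional distributions. We ask when these dormant independencies, identifiable or not, account for everything the diagram says about observational data. We answer the question for all semi-Markovian diagrams, that is, acyclic diagrams in which each hidden variable has at most two observable children, with finite-valued observables. There are two cases. In the first, the diagram admits the same distributions as a DAG without hidden variables. In the second, some strictly positive distribution is incompatible with the diagram, although it comes from a causal model satisfying all of the diagram's dormant independencies. Moreover, this distribution can be generated on the diagram itself once the hidden variables are replaced by entangled quantum states. A semi-Markovian diagram therefore admits a version of Bell's theorem exactly when it imposes any constraint beyond conditional independence. We give a polynomial time algorithm which decides between the two cases.

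## Introduction

Causal diagrams with hidden variables restrict the observable distribution in ways that conditional independence cannot express. Shpitser and Pearl [2008] explained the constraint of [Verma & Pearl, 1990] as a *dormant independence*, one which holds after an intervention, and determined when such an independence is identifiable. This line of work led to the nested Markov model [Richardson et al., 2023], which captures all equality constraints on finite-valued variables [Evans, 2018].

Dormant independencies which are not identifiable also have observable consequences. For example, the instrumental inequality [Pearl, 1995] follows from the independence of instrument and outcome under interventions on the treatment. One may therefore hope that, for a substantial class of diagrams, dormant independence explains the inequality constraints as well.

A related question arises in physics. Bell [1964] showed that, on one particular diagram, quantum common causes generate distributions which classical ones cannot. We call such a difference a *gap*. Henson, Lal, and Pusey [2014] proved that quantum models obey d-separation, so only diagrams with constraints beyond conditional independence can have a gap. These diagrams were studied further in [Evans, 2023] and [Khanna et al., 2023]. Gaps have been found in individual graphs, including the triangle [Fritz, 2012], the instrumental graph [Chaves et al., 2018], [Van Himbeeck et al., 2019], and the graph with two unrelated confounders [Lauand et al., 2024]. The most complete classification we know of covers graphs with at most six nodes, hidden ones included [Khanna, Pusey, & Colbeck, 2025].

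We settle both questions for semi-Markovian diagrams of every size, which is the class considered by Shpitser and Pearl. Two variables may be joined by both a directed and a bidirected edge. We prove that every such diagram is either observationally equivalent to a DAG or has a gap. Since quantum models satisfy all dormant independencies, these independencies are a complete description only when ordinary independencies already are.

The main difficulty is that a Bell experiment needs settings which the other party cannot know, and a general diagram supplies none. Its variables may all be adjacent, and a variable can pass information secretly to a confounded child by using their common hidden cause as a key. Most of our work goes into distributions which rule this out.

The next section treats an example. We then give definitions, the algorithm, and the main theorem. Two sections construct gaps in particular configurations, and a further section shows that every failure of the algorithm yields a gap. The longest construction is analyzed in the Appendix.

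## A Constraint That No Independence Explains

A *Bell pair* is the state $(|00\rangle+|11\rangle)/\sqrt2$. In the Hadamard basis we label $|+\rangle$ by $0$ and $|-\rangle$ by $1$. The following is a form of the known quantum violation of Bonet's inequality [Bonet, 2001], [Van Himbeeck et al., 2019].

**Protocol I.** A sender and a receiver share a Bell pair. The sender learns a uniform $a\in\{1,2,3\}$ and announces a bit $b$.

- If $a=1$, then $b=1$.
- If $a=2$, the sender measures in the standard basis, and $b=1$ exactly when the result is $0$.
- If $a=3$, the sender measures in the real basis which best distinguishes $|0\rangle$, announced as $b=1$, from $|+\rangle$, announced as $b=0$.

The receiver measures in the standard basis if $b=1$ and in the Hadamard basis if $b=0$, and obtains $o$.

**Lemma 1** *The distribution of $(a,b,o)$ has no representation $o=t(b)$ in which the random function $t$ is independent of $a$.*

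*Proof:* The case $a=1$ gives $P(t(1)=0)=1/2$. Since $P(b=1,o=0\mid a=2)=1/2$, when $a=2$ the value $b=0$ implies $t(1)=1$. Since $P(b=0,o=1\mid a=2)=1/4$, we get $P(t(0)=t(1)=1)\ge 1/4$. Hence $P(o=0\mid a=3)\le 3/4$. The protocol gives $\cos^2(\pi/8)>3/4$. □

Consider the "P" graph of [Shpitser & Pearl, 2008], with edges $X\to W\to Z\to Y$ and $W\leftrightarrow Y$. Let $X=a$, let $W$ be the sender, let $Z$ copy $b$, and let $Y$ be the receiver. In a classical model of this graph, the response of $Y$ to $Z$ is a random function independent of $X$. So Lemma 1 excludes the distribution. Yet $X$ and $Y$ are independent under $do(z)$, and Theorem 1 below shows that every other dormant independence of the graph holds too.

## Preliminaries

A *diagram* $G$ on a set $\mathbf V$ has directed edges, which form no directed cycle, and bidirected edges. Two variables are *adjacent*, or *neighbors*, if some edge joins them. They are *siblings* if a bidirected edge joins them, and *pure siblings* if it is the only edge between them. We write $In(X)$ for the set of parents and siblings of $X$. An *unshielded collider* at $X$ is a pair of nonadjacent members of $In(X)$. The graph $G_{\overline{\mathbf w}}$ is obtained by deleting all edges with an arrowhead in $\mathbf W$.

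All observables have finitely many values. An equality between sets of distributions is understood to hold for every choice of finite state spaces.

**Definition 1 (classical model)** *A classical model of $G$ has mutually independent latent variables: $U_{XY}$ for each edge $X\leftrightarrow Y$, and $U_X$ for each $X$. The latents at $X$ are $U_X$ and the variables $U_{XY}$. Each $X$ is a function of its parents and the latents at $X$. The set of resulting distributions on $\mathbf V$ is $\mathcal M(G)$.*

We use two standard facts.

**(F1)** Every latent may be taken to have finitely many values, all of positive probability, with their number bounded in terms of the observable state spaces [Rosset, Gisin, & Wolfe, 2018]. This is Carathéodory's theorem, applied to one latent at a time. In particular, $\mathcal M(G)$ is closed for fixed state spaces.

**(F2)** A variable which is a function of each of two sets of latents is a function of their intersection.

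Let $\mathcal I(G)$ be the set of distributions satisfying the independencies given by d-separation in $G$.

**Definition 2 (dormant model)** *$\mathcal D(G)$ is the set of observational distributions of those acyclic causal models on $\mathbf V$, with any diagram and any confounding, in which every interventional distribution $P_{\mathbf w}$ satisfies the d-separations of $G_{\overline{\mathbf w}}$.*

Thus $\mathcal D(G)$ expresses the joint observable content of all dormant independencies of $G$.

**Definition 3 (quantum model)** *A quantum model of $G$ assigns a finite-dimensional bipartite state to each bidirected edge, with one part given to each endpoint. Each $X$ is the outcome of a measurement $\{E^X_{x\mid pa(x)}\}$ on its parts, chosen according to its parents' values. If $\rho$ is the tensor product of the states, then*

$$P(\mathbf v)=\mathrm{Tr}\Big(\rho\bigotimes_{X\in\mathbf V}E^X_{x\mid pa(x)}\Big).\tag{1}$$

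*These distributions form $\mathcal Q(G)$. We say $G$ has a gap if $\mathcal Q(G)\ne\mathcal M(G)$.*

**Theorem 1** $\mathcal M(G)\subseteq\mathcal Q(G)\subseteq\mathcal D(G)\subseteq\mathcal I(G)$.

*Proof:* Diagonal states give the first inclusion, and the empty intervention gives the last.

For the second, list the variables of a quantum model in topological order. Let $U$ be a vector of independent uniform variables, available to all of them. Use its $i$th entry to draw the result of the $i$th measurement, conditionally on the earlier results, with all settings read from $v_1,\dots,v_{i-1}$. By recursion, this result is a function of $v_1,\dots,v_{i-1}$ and $U$. Take it as the structural equation of $V_i$.

Under $do(\mathbf w)$, the results at $\mathbf W$ are discarded. So $P_{\mathbf w}$ is given by (1) with the factors for $\mathbf W$ replaced by identities. This is a quantum model of $G_{\overline{\mathbf w}}$, and quantum models satisfy d-separation [Henson, Lal, & Pusey, 2014]. □

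These interventional distributions factorize over C-components, and childless variables sum out of them. The constraints of [Tian & Pearl, 2002] are derived from these two properties, so positive quantum distributions satisfy the Verma constraints as well.

**Lemma 2** *If an induced subgraph of $G$ has a gap, then so does $G$.*

*Proof:* Make the remaining variables constant. A classical model of $G$ for the resulting distribution gives one for the subgraph, by substituting the constants and treating latents shared with deleted variables as private. □

In each construction below we pass to the subgraph induced by the variables named.

## Deciding Whether Dormant Independence Is Complete

**Definition 4 (precedence)** *We write $X\prec Y$ if $X\to Y$, or if $X\in In(Y)$ and some other member of $In(Y)$ is not adjacent to $X$.*

**Definition 5 (removable variable)** *A variable $X\in\mathbf R\subseteq\mathbf V$ is removable from $\mathbf R$ if*

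- *(R1) every neighbor of $X$ in $\mathbf R$ is a child of $X$, with at most one exception, which must be a sibling of $X$; and*
- *(R2) every member of $In(X)\cap\mathbf R$ is adjacent to all other members of $In(X)$.*

Both definitions refer to $In(X)$ in the whole graph $G$.

```
function Find-DAG(G)
INPUT: G, a semi-Markovian diagram.
OUTPUT: a DAG observationally equivalent to G, or GAP.

1 If ≺ has a cycle, return GAP.
  Otherwise let π be a total order extending ≺.
2 For each V, let K be the set of variables joined to V by
  bidirected paths through variables before V in π. If some
  member of K ∪ Pa(K) is not adjacent to V, return GAP.
  (K contains only variables before V.)
3 Let R be the set of all variables. While R is nonempty, delete
  a removable variable from R. If there is none, return GAP.
4 Return the DAG with the adjacencies of G, each directed from
  the variable deleted earlier to the one deleted later.
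```

Figure 1: An algorithm for deciding whether a diagram has a gap.

The algorithm clearly runs in polynomial time. Our main result is the following.

**Theorem 2** *For a semi-Markovian diagram $G$ with finite-valued observables, the following are equivalent.*

1. *Conditional independence is complete: $\mathcal M(G)=\mathcal I(G)$.*
2. *Dormant independence is complete: $\mathcal M(G)=\mathcal D(G)$.*
3. *There is no gap: $\mathcal M(G)=\mathcal Q(G)$.*
4. ***Find-DAG*** *returns a DAG.*
5. *$\mathcal M(G)=\mathcal M(\Delta)$ for some DAG $\Delta$ on $\mathbf V$.*

*If they fail, $\mathcal Q(G)\setminus\mathcal M(G)$ contains a strictly positive distribution in which the number of states of each variable is bounded by an absolute constant.*

The substance of the theorem is the implication from 3 to 4. We first prove that the output of the algorithm is correct. The simulation in this proof is the edge-adding argument of [Henson, Lal, & Pusey, 2014].

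**Theorem 3** *If* ***Find-DAG*** *returns $\Delta$, then $\mathcal I(G)=\mathcal M(\Delta)=\mathcal M(G)$.*

*Proof:* Let $\Delta'$ direct the adjacencies of $G$ along $\pi$, which is a topological order. By the ordered local Markov property [Richardson, 2003], $V$ is d-separated from its other predecessors by $K\cup Pa(K)\cup Pa(V)$. By step 2, this set consists of parents of $V$ in $\Delta'$. Hence $\mathcal I(G)\subseteq\mathcal M(\Delta')$.

In both DAGs, the parents of $V$ lie in $In(V)$. For $\Delta'$ this holds because $\pi$ is topological, and for $\Delta$ it follows from (R1). Conversely, both members of an unshielded collider of $G$ at $V$ are parents of $V$, in $\Delta'$ by Definition 4 and in $\Delta$ by (R2). So the DAGs have the same adjacencies and unshielded colliders, and $\mathcal M(\Delta')=\mathcal M(\Delta)$ [Verma & Pearl, 1990].

It remains to show $\mathcal M(\Delta)\subseteq\mathcal M(G)$. Take a model of $\Delta$. If $X\to Y$ is in $\Delta$ but not in $G$, then $Y$ was the single exception in (R1) when $X$ was deleted. Store the noise variable of $X$ in $U_{XY}$. By (R2), each parent of $X$ in $\Delta$ is adjacent to $Y$, and is therefore a parent of $Y$ in $\Delta$. So $Y$ can obtain its parents in $\Delta$ in the order of deletion, reading those which are its parents in $G$ and recomputing the others. □

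## Gaps from Instruments

Protocol I requires the variable holding $a$ to have no access to $b$. The next protocol covers the case where it does have access. The existence of a gap in this three-variable situation is due to [Lauand et al., 2024]. We give an example of the same kind which can be checked by hand.

**Protocol II.** A sender shares a Bell pair with each of two receivers. The sender tests whether its two qubits are in the state $(3|00\rangle+|11\rangle)/\sqrt{10}$, and announces $b=0$ if so and $b=1$ otherwise. Each receiver measures as in Protocol I. Their results are $o$ and $o'$.

**Lemma 3** *The distribution of $(b,o,o')$ has no representation $o=t(b)$, $o'=t'(b)$ with independent random functions $t,t'$.*

*Proof:* The events $(b,o,o')=(1,0,1)$ and $(1,1,0)$ each have probability $1/4$, the event $(1,0,0)$ has probability $1/40$, and $P(b=0)=1/4$. Given $b=0$, the signs $(-1)^o$ and $(-1)^{o'}$ have mean $0$, and their product has mean $3/5$.

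Put $p=P(t(1)=0)$ and $p'=P(t'(1)=0)$. The inequalities $p(1-p')\ge1/4$ and $(1-p)p'\ge1/4$ force $p=p'=1/2$. So $\Omega=\{t(1)=t'(1)=0\}$ has probability $1/4$, and its intersection with $\{b=0\}$ has probability $9/40$. The conditional laws given these two events are thus within $1/10$ in total variation.

Given $\Omega$, the signs of $t(0)$ and $t'(0)$ are independent, with means at most $1/5$ in absolute value. Given $b=0$, their product therefore has mean at most $1/25+1/5<3/5$. □

**Lemma 4** *Suppose $X\leftrightarrow Y$, $X$ is an ancestor of $Y$, and some $Z\in In(X)\setminus\{Y\}$ is not adjacent to $Y$. Then $G$ has a gap.*

*Proof:* Keep $Z$ and a directed path from $X$ to $Y$. Let $X$ be the sender and $Y$ a receiver. The interior variables of the path copy $b$.

If $Z$ has no parent in this subgraph, use Protocol I with $Z=a$. The variable $X$ obtains $a$ along an edge joining it to $Z$. Otherwise $Z$ is a descendant of $X$, so $Z\leftrightarrow X$ and $Z$ can read $b$. Then use Protocol II with $Z$ as the second receiver. If $Z$ lies on the path, it outputs $(b,o')$.

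In a classical model, all parents of $Y$ equal $b$, so $o=t(b)$ with $t$ determined by the latents at $Y$. Similarly, $a$ or $t'$ is determined by the latents at $Z$. These sets of latents are disjoint, contrary to Lemma 1 or Lemma 3. □

## Gaps from Pure Siblings

When missing edges do not provide a hidden setting, one can try to certify the setting by having a sibling output a copy of it [Fritz, 2012]. In our graphs the copying variable may also see the measurement results, and these can carry information about the setting. We first overcome this by making the settings much longer than the results.

We use the correlations of [Brassard, Cleve, & Tapp, 1999] and the following case of the forbidden intersection theorem [Frankl & Rödl, 1987]. There is a $\delta>0$ such that, if $4$ divides $N$ and $\mathcal F,\mathcal G$ are families of subsets of an $N$-element set with $|F\cap F'|\ne N/4$ for all $F\in\mathcal F$ and $F'\in\mathcal G$, then $|\mathcal F||\mathcal G|\le(4-\delta)^N$.

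**Lemma 5** *Let $X,Y$ be pure siblings. Let $X'\ne Y$ be a pure sibling of $X$ which is not a parent of $Y$, and let $Y'\ne X$ be a pure sibling of $Y$ which is not a parent of $X$. We allow $X'=Y'$. Then $G$ has a gap.*

*Proof:* Let $N=2^k$ be large. The edges $X\leftrightarrow X'$ and $Y\leftrightarrow Y'$ carry independent strings $a$ and $b$, uniform among the even-weight strings in $\{0,1\}^N$. The variable $X'$ outputs $a$, and $Y'$ outputs $b$.

The edge $X\leftrightarrow Y$ carries $N^{-1/2}\sum_j|jj\rangle$, where $j\in\{0,1\}^k$. The variable $X$ applies the phases $(-1)^{a_j}$, measures in the Hadamard basis with result $r$, and outputs $(a,r)$. In the same way $Y$ outputs $(b,t)$. The amplitude of $(r,t)$ is

$$N^{-3/2}\sum_j(-1)^{a_j+b_j+h_j},\qquad h_j=j\cdot(r+t).$$

It vanishes when $a$ and $b+h$ are at Hamming distance $N/2$. The string $h$ has even weight.

Suppose there is a classical model. Write $L=U_{XY}$ and $\lambda=U_{XX'}$. Neither $X$ nor $Y$ has a parent, so $(a,r)$ and $(b,t)$ are independent given $L$. We claim that $I(a;L)\le k$, with information measured in bits.

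If $X'=Y'$, this variable has no parents, so $a$ is a function of $\lambda$ by (F2), and the claim is immediate. Otherwise, $a$ is a function of $(b,t)$ and the latents at $X'$. It is therefore a function of the latents at $Y$ or $X'$, and also of those at $X$. By (F2) it is a function of $(L,\lambda)$. Likewise $b$ is a function of $(L,U_{YY'})$. The other latents at $X'$ are independent of $(a,b,\lambda)$, so $H(a\mid b,\lambda)\le H(t)\le k$. Since $a$ is independent of $b$, and $\lambda$ is independent of $(L,b)$,

$$I(a;L)\le I(a;L\mid b)\le I(\lambda;L\mid b)+H(a\mid b,\lambda)\le k.$$

The same bound holds for $b$, so $H(a,b\mid L,r,t)\ge 2(N-1)-4k$. For some value of $(L,r,t)$, the conditional support of $(a,b+h)$ is thus a product $\mathcal A\times\mathcal B$ of size at least $4^{N-1}/N^4$. It contains no pair at distance $N/2$.

Translate both sets by the same uniformly random string. A pair at even distance $d$ becomes a pair of strings of weight $N/2$ with probability

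$$2^{-N}\binom d{d/2}\binom{N-d}{(N-d)/2}\ge (N+1)^{-2}.$$

Two strings of weight $N/2$ are at distance $N/2$ exactly when their supports meet in $N/4$ places. The Frankl–Rödl theorem gives $|\mathcal A||\mathcal B|\le(N+1)^2(4-\delta)^N$, a contradiction for large $N$. □

Our other two constructions give one party a long setting and the other a very short one. They use the *magic square game* [Mermin, 1990], [Peres, 1990], [Aravind, 2004]. One player fills a given row of a $3\times3$ array with bits of even sum. The other fills a given column with bits of odd sum. They win if they agree on the common cell. Players sharing two Bell pairs can always win, and players sharing only classical randomness cannot.

**Protocol III.** Let $n=40$. The variable $X$ has a uniform $a\in\{1,2,3\}^n$. It plays row $a_i$ in the $i$th of $n$ games and outputs $x=(a,r)$, where $r$ lists its answers. Its sibling $Y$ reads an independent uniform *switch* $s\in\{0,1,2,3\}$. If $s\ne0$, it plays column $s$ in every game and outputs its answers. If $s=0$, it outputs "blank."

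**Lemma 6** *Let $Y$ and $X'$ be distinct siblings of $X$. No classical model has all of the following properties.*

1. *$x=(a,r)$ is a function of the latents at $X$, and each value of $a$ has probability at most $2\cdot3^{-n}$.*
2. *$s$ is uniform and independent of the latents at $X$.*
3. *When $s\ne0$, some function of $s$ and the latents at $Y$ gives answers for column $s$ which win all $n$ games with $x$.*
4. *When $s=0$, $a$ is a function of the latents at $X'$.*

*Proof:* Draw four independent copies $\omega_0,\dots,\omega_3$ of the latents which are not at $X$. For each value of the latents at $X$, the probability that $\omega_i$ produces $s=i$ for all $i$ is $4^{-4}$. So we can fix the copies so that this happens on a set $\Gamma$ of values of the latents at $X$ with $P(\Gamma)\ge4^{-4}$.

On $\Gamma$, property 4 gives $a=g(U_{XX'})$ for a fixed function $g$. Property 3 gives answers for all three columns, determined by $U_{XY}$. In each game they form an array of odd sum, which has a row of odd sum. That row cannot be $a_i$. Hence $a$ lies in a set $T(U_{XY})$ of size at most $2^n$. By independence,

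$$P(\Gamma)\le\sum_{a_0}\min\big\{2\cdot3^{-n},\ P(g=a_0)\,P(a_0\in T)\big\}.$$

At most $2^{n+10}$ values $a_0$ have $P(a_0\in T)\ge2^{-10}$. So $P(\Gamma)\le2^{11}(2/3)^{40}+2^{-10}<4^{-4}$, a contradiction. □

**Lemma 7** *Let $Y$ and $X'$ be distinct pure siblings of $X$, where $X'$ is not a parent of $Y$. Let $Z\notin In(X)\cup\{X\}$. Suppose $Z\to Y$, or $Z\to W\to Y$ where $W$ is not a parent of $X$. Then $G$ has a gap.*

*Proof:* Run Protocol III. The edge $X\leftrightarrow X'$ carries $a$, and $X'$ outputs it. The variable $Z$ draws $s$, and $W$, if present, copies it.

In a classical model, property 1 of Lemma 6 holds because $X$ has no parents. The parents of $Z$ are among $X$ and $X'$. So $s$ is a function of $x$ and of latents which are not at $X$. As $s$ is independent of $x$, property 2 follows. The parents of $Y$ all equal $s$, which gives property 3. The parents of $X'$ are constant when $s=0$, which gives property 4. □

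In the last configuration, the variable holding the switch may be both a child and a sibling of $X$. Then $X$ could know the switch in advance, so the switch needs its own certificate.

**Lemma 8** *Let $Y$ and $X'$ be pure siblings of $X$, with $X\to W\to Y\to X'$. Let $W'$ be a pure sibling of $W$ which is not a parent of $X$. We allow $W'=X'$. Then $G$ has a gap.*

*Proof outline:* We run Protocol III only with a small probability $\epsilon$. The rest of the time, $X'$ must reproduce all of $x$, and $W'$ must reproduce $s$. In the limit $\epsilon\to0$, this fixes how $x$ and $s$ are generated. A departure from this behavior by $X$ or by $W$ requires a latent value of probability $O(\epsilon)$, so simultaneous departures are too rare to matter. A departure by $W$ alone almost never wins the games, and a departure by $X$ alone is excluded by Lemma 6. The full proof is in the Appendix. □

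## Every Failure Yields a Gap

Throughout this section we assume that $G$ has no gap, and show that each step of **Find-DAG** succeeds. We use three consequences of the lemmas above.

**(A)** If a sibling $Y$ of $X$ is a descendant of $X$, then $Y$ is adjacent to every other member of $In(X)$. This is Lemma 4.

**(B)** No three variables are pairwise pure siblings. This is Lemma 5 with $X'=Y'$.

**(C)** If $Y$ and $X'$ are distinct pure siblings of $X$, and $X'$ is not a parent of $Y$, then $X$ is adjacent to every other member of $In(Y)$.

To see (C), suppose $Z\in In(Y)\setminus\{X\}$ is not adjacent to $X$. If $Z$ is a parent of $Y$, Lemma 7 applies. If it is a pure sibling of $Y$, Lemma 5 applies. Otherwise it is both a sibling and a child of $Y$, contrary to (A).

**Lemma 9** *The relation $\prec$ has no cycle.*

*Proof:* First suppose $X\prec Y\prec X$. By acyclicity and (A), $X$ and $Y$ are pure siblings. There are then $Z\in In(X)\setminus\{Y\}$ not adjacent to $Y$, and $Z'\in In(Y)\setminus\{X\}$ not adjacent to $X$. By (A), $Z$ is not a child of $X$, and by (C) it is not a pure sibling of $X$. So $Z\to X$, and likewise $Z'\to Y$.

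Let $Z$ and $Z'$ draw an independent row and column, and let $X$ and $Y$ play one magic square game. Consider a classical model. If $Z\leftrightarrow X$, then (A) gives $Z'\notin In(Z)$. In that case $Z$ is a function of $U_{ZX}$ and $U_Z$, so the law of $U_{ZX}$ given $(Z,Z',U_{Z'Y})$ depends only on $Z$. The symmetric statement holds for $U_{Z'Y}$. Hence

$$P(x,y\mid z,z')=\sum_{u}P(U_{XY}=u)\,P(x\mid z,u)\,P(y\mid z',u).$$

This is a classical strategy which always wins, a contradiction.

Now take a shortest cycle $V_0\prec V_1\prec\dots\prec V_m\prec V_0$, where $m\ge2$. Each step either follows a directed edge or joins pure siblings. Some step is of the second kind, and we take it to be $V_m\prec V_0$. So some other member $Z$ of $In(V_0)$ is not adjacent to $V_m$. By (A), $V_0$ is not an ancestor of $V_m$. Hence a second step also joins pure siblings.

We show by downward induction that $V_m,\dots,V_2$ are pure siblings of $V_0$. Suppose $V_i$ is, with $i\ge3$. If $V_{i-1}$ were not adjacent to $V_0$, then $V_0\prec V_i$, giving a shorter cycle. A directed edge between $V_{i-1}$ and $V_0$ would also give a shorter cycle. This proves the claim. By (B), $V_2\to\dots\to V_m$. So the second step between pure siblings is one of the first two.

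If $V_0$ and $V_1$ are pure siblings, then $V_1\to V_2$ by (B). Now $V_0\prec V_1$ contradicts (C) with $(X,Y,X')=(V_0,V_1,V_2)$.

Otherwise $V_0\to V_1$, and $V_1,V_2$ are pure siblings. Put $(X,Y,X')=(V_2,V_0,V_1)$. If $m=2$, then $Z$ contradicts (C). If $m\ge3$, then Lemma 5 applies with $Y'=V_3$. □

From now on, "before" and "first" refer to any fixed order $\pi$ extending $\prec$.

**Lemma 10** *Step 2 does not return GAP.*

*Proof:* Otherwise there are distinct variables $Z,K_1,\dots,K_m,V$ such that $Z\in In(K_1)$, $K_1\leftrightarrow\dots\leftrightarrow K_m\leftrightarrow V$, every $K_i$ is before $V$, and $Z$ is not adjacent to $V$. Choose such a sequence with $m$ as small as possible.

We have $m\ge2$, since otherwise $V\prec K_1$. Minimality has three further consequences:

- No bidirected edge joins nonconsecutive members of $K_1,\dots,K_m,V$.
- $Z\notin In(K_i)$ for $i\ge2$.
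- Every $K_i$ is adjacent to $V$, so $K_i\to V$ for $i<m$.

Let $K_j$ be the last of the $K_i$ in $\pi$. If $j\ge2$, minimality applied to $Z,K_1,\dots,K_j$ shows that $Z$ is adjacent to $K_j$. Then $K_j\to Z$, so $Z$ comes after every $K_i$, and $Z\leftrightarrow K_1$. Thus at least one of $Z,V$ is a child of $K_j$. If one of them is not, it belongs to $In(K_j)$.

Call the variables $K_i$ with $i\ne j$ *relays*. Put Bell pairs on the bidirected edges of the path. Each relay tests whether its two qubits form a Bell pair, and outputs success or failure. Conditional on all relays succeeding, the two ends of each chain of relays share a Bell pair [Żukowski et al., 1993]. Let $K_j$ be the sender. If both $Z$ and $V$ are its children, run Protocol II. Otherwise run Protocol I, with the child as receiver and the other variable holding $a$.

Consider a classical model. The parents of relays are relays. So the event that all relays succeed is an intersection of events, each determined by the latents at one relay. No bidirected edge joins $\{Z,K_1,\dots,K_{j-1}\}$ to $\{K_{j+1},\dots,K_m,V\}$. Given this event, the latents at $Z$ therefore remain independent of those at $V$. All parents of $Z$ and $V$ other than $K_j$ are then constant. This contradicts Lemma 3 or Lemma 1. □

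**Lemma 11** *Every nonempty $\mathbf R\subseteq\mathbf V$ has a removable variable.*

*Proof:* Suppose not, and let $X$ be the first member of $\mathbf R$. It has no parent in $\mathbf R$ and satisfies (R2). Since (R1) fails, it has at least two pure siblings in $\mathbf R$. Let $Y$ be the first of these and $X'$ another. They are adjacent by (R2), so $Y\to X'$ by (B).

We use the following observation twice.

(†) *For every sibling $S\in\mathbf R$ of $X$, there is a $T\in In(S)\setminus\{X\}$ which is not a child of $S$, and which either lies in $\mathbf R$ or is not adjacent to $X$. In particular, $T$ is not a parent of $X$.*

This is immediate if some neighbor of $S$ in $\mathbf R\setminus\{X\}$ is not its child. Otherwise $S$ satisfies (R1), so it violates (R2). There are then two nonadjacent members of $In(S)$, one of them in $\mathbf R$. By (A), neither is a child of $S$. So the one in $\mathbf R$ is $X$, and the other serves as $T$.

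Let $\mathbf N$ be the set of neighbors of $Y$ in $\mathbf R\setminus\{X\}$ which are not children of $Y$. By (†) and (C), it is nonempty. Let $W$ be its first member. By Lemma 5, $W$ is not a pure sibling of $Y$, so $W\to Y$. By Lemma 7, $W\in In(X)$. It is not a parent of $X$. It is not a pure sibling of $X$ either, since it is before $Y$. So it is both a sibling and a child of $X$.

Apply (†) to $W$. If $T$ is a pure sibling of $W$, then Lemma 8 gives a gap. So $T\to W\to Y$. By Lemma 7, $T\in In(X)$, and hence $T\in\mathbf R$. As with $W$, it follows that $T$ is both a sibling and a child of $X$. By (A), $T$ is adjacent to $Y$. Thus $T\in\mathbf N$, contrary to the choice of $W$. □

*Proof of Theorem 2:* Theorem 1 gives $1\Rightarrow2\Rightarrow3$. Lemmas 9, 10 and 11 give $3\Rightarrow4$, and Theorem 3 gives $4\Rightarrow5$. Assume 5. Each independence of $\Delta$ then holds throughout $\mathcal M(G)$, so it is a d-separation of $G$, by completeness of d-separation [Meek, 1995]. Hence $\mathcal I(G)\subseteq\mathcal M(\Delta)$, which gives 1.

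All our constructions use state spaces of absolutely bounded size. To obtain positivity, let each variable independently replace its output by a uniform value with a small probability. The result is still a quantum model. It stays outside $\mathcal M(G)$ because that set is closed. □

## Conclusions

For semi-Markovian diagrams with finite-valued observables, any constraint beyond conditional independence is accompanied by one which all dormant independencies together fail to imply, and which quantum common causes violate. The diagrams with no such constraint are those equivalent to DAGs, and they can be recognized in polynomial time.

Two restrictions remain. Our proofs use the assumption that each hidden variable has at most two observable children, and we make no claim about larger confounders. Also, some of our distributions have large, though bounded, state spaces. We do not know whether binary variables always suffice.

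## Appendix

**Lemma 8** *Let $Y$ and $X'$ be pure siblings of $X$, with $X\to W\to Y\to X'$. Let $W'$ be a pure sibling of $W$ which is not a parent of $X$. We allow $W'=X'$. Then $G$ has a gap.*

*Proof:* In the induced subgraph, $X$ has no parents and $W$ has only the parent $X$. The parents of $Y$ are $W$ and, if $W'\ne X'$, possibly $W'$.

Define $P_\epsilon\in\mathcal Q(G)$ as follows. The edge $W\leftrightarrow W'$ carries the switch $s$, and both ends output it. The edge $X\leftrightarrow X'$ carries a uniform pair $(a,r^\circ)$, where $r^\circ$ lists $n$ rows of even sum. The edge $X\leftrightarrow Y$ carries Bell pairs and a flag which is raised with probability $\epsilon$.

- If the flag is down, $X$ and $X'$ both output $x=(a,r^\circ)$, and $Y$ outputs "off."
- If it is raised, $X$ and $Y$ follow Protocol III, and $X'$ outputs only $a$.

The variable $X'$ learns the flag from $Y$. If $W'=X'$, it outputs $s$ as well.

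Suppose $P_\epsilon$ is classical for every $\epsilon\in(0,1)$. By (F1), there is a sequence $\epsilon\to0$ along which the models have the same latent ranges and functions, and the latent distributions converge. Every assignment of the latents produces an outcome in the common support of the $P_\epsilon$.

Call a latent value *typical* if its limiting probability is positive. The typical values form a limit model in which $Y$ is always off and $(x,s)$ is uniform. Write

$$\lambda=U_{XX'},\qquad\mu=U_{WW'},\qquad\alpha=U_{XY},\qquad\beta=U_{WY}.$$

The latent of an absent edge is taken to be constant.

*Step 1: in the limit model, $x=f(\lambda)$ and $s=\psi(x,\mu)$ for some functions $f,\psi$.*

If $W'=X'$, the only parent of this variable is the constant $Y$, so $(x,s)$ is a function of its latents. By (F2), $x$ is a function of $\lambda$, and then $s$ is a function of $(\lambda,\mu)$. Fixing the other latents in the equation for $W$ gives $\psi$.

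Let $W'\ne X'$. Then $s$ is a function of $x$ and the latents at $W$, and also of $x$ and the latents at $W'$. By (F2), $\zeta=(x,s)$ depends only on $\mu$ and the latents at $X$. Fix all other latents, and put $\kappa=U_{XW}$ and $\kappa'=U_{XW'}$. The equations for $X'$, $W$ and $W'$ give

$$H(x\mid s,\lambda)=H(s\mid x,\kappa,\mu)=H(s\mid x,\kappa',\mu)=0.$$

Let $h=H(s\mid x,\mu)$. Since $x$ is independent of $\mu$, we have $H(\zeta\mid\mu)=H(x)+h$. The last two equalities above imply that $I(\zeta;\kappa\mid\mu)$ and $I(\zeta;\kappa'\mid\mu)$ are at least $h$. The first gives

$$I(\zeta;\lambda\mid\mu)\ge I(\zeta;\lambda)\ge H(\zeta)-H(s)=H(x).$$

Because $\lambda,\kappa,\kappa',\mu$ are independent, these three conditional informations sum to at most $H(\zeta\mid\mu)$. Thus $H(x)+2h\le H(x)+h$, so $h=0$ and $s=\psi(x,\mu)$. As $s$ is independent of $x$, it is now independent of all the latents at $X$. Hence $H(x\mid\lambda)=H(x\mid s,\lambda)=0$.

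In both cases $f(\lambda)$ is uniform in the limit model, and so is $\psi(x,\mu)$ for each fixed $x$.

*Step 2: for any assignment in which $Y$ is off and the latents at $X'$ and $W'$ are typical, $x=f(\lambda)$ and $s=\psi(x,\mu)$.*

If $W'=X'$, the arguments of its function occur in the limit model, and the claim follows. Otherwise, in the limit model every $s$ occurs with every typical value of the latents at $X'$, and every $x$ occurs with every typical value of the latents at $W'$. So the arguments of each function again occur in the limit model. The two functions therefore return $f(\lambda)$ and $\psi(x,\mu)$.

*Step 3: deviant values.*

Call a value of $\alpha$ *deviant* if it gives $x\ne f(\lambda)$ for some typical values of the other latents at $X$. Call a value of $\beta$ *deviant* if it gives $s\ne\psi(x,\mu)$ for some $x$ and some typical values of the other latents at $W$. By Step 1, deviant values are not typical.

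A deviant value can be completed by typical values of all other latents so that its deviation occurs. For $\beta$, this uses the fact that $f$ attains every $x$. By Step 2, $Y$ is then not off. The completing values have probability bounded away from zero, so each deviant value has probability $O(\epsilon)$.

*Step 4: the event $E$ that $\alpha$ is deviant and all other latents are typical has probability at least $\epsilon/2$ for small $\epsilon$.*

Say that $Y$ *answers* if it is neither off nor blank. This has probability $3\epsilon/4$. The output of $Y$ is a function of $s$ and the tuple $\ell$ of latents at $Y$.

Suppose $\ell$ makes $Y$ answer at $s=s_0$. If neither its $\alpha$ nor its $\beta$ were deviant, typical values of the remaining latents would produce $(x,s_0)$ for every $x$. One fixed answer would then win with every $x$, which is impossible. So $\alpha$ or $\beta$ is deviant whenever $Y$ answers. Assignments with a deviant value and a second atypical value have total probability $o(\epsilon)$.

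It remains to bound the contribution of assignments whose only atypical value is $\beta$. Let $\mathcal L$ be the set of tuples $\ell$ of this kind which make $Y$ answer at some $s_0$. Take $\ell\in\mathcal L$ and typical values of the remaining latents, so that $x=f(\lambda)$. If $\psi(x,\mu)=s_0$, then $Y$ is not off, since otherwise Step 2 would give $s=s_0$. This condition has probability $1/4+o(1)$, so $P(\mathcal L)\le(4+o(1))\epsilon$.

Each $\ell$ provides at most three answers, and each answer wins with a fraction $2^{-n}$ of the values of $x$. The contribution is therefore at most $(12\cdot2^{-n}+o(1))\epsilon$. The remaining probability of answering comes from $E$, which proves the step.

*Step 5: the contradiction.*

On $E$, the variable $Y$ is never off. To see this, fix a deviant $\alpha$, typical values of the other latents at $Y$, and any $s_0$. Choose typical values of the other latents at $X$ with $x\ne f(\lambda)$, and a typical $\mu$ with $\psi(x,\mu)=s_0$. Complete the assignment with typical values. Then $s=s_0$, and Step 2 shows that $Y$ is not off. Since $Y$ depends only on its latents and $s$, the assertion follows.

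Conditioning on $E$ preserves independence of the latents. Pass to a subsequence along which the conditional distributions converge. In the resulting classical model, $s=\psi(x,\mu)$ and $\mu$ has its limiting distribution. So $s$ is uniform and independent of the latents at $X$.

When $s\ne0$, $Y$ gives winning answers. When $s=0$, the parents of $X'$ are constant and its output contains $a$. Finally, under $P_\epsilon$ the event that $Y$ is not off and $a=a_0$ has probability $\epsilon3^{-n}$. Step 4 then gives $P(a=a_0\mid E)\le2\cdot3^{-n}$. The model has all four properties in Lemma 6, a contradiction. □
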